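\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bi}{\boldsymbol{\iota}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}

\title{Minimax $\ell_\infty$ Estimation in the High-dimensional Accelerated Failure Time Model with Covariate-dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_\infty$ estimation in the accelerated failure time (AFT) model with $p$ covariates and $K$ nonzero coefficients. Feng, Huang, Jiao and Zhang (2020) gave an $\ell_0$ algorithm for this problem. Its error bound is of order at least $\sqrt{K\log(p)/n}$, and it assumes that the errors are independent of the Kaplan--Meier weights. We propose AFT-SDRB (for support detection and risk-set balancing), a polynomial-time algorithm that combines hard thresholding of a rank score with a correction computed separately on each risk set. For well-conditioned sub-Gaussian designs, the $\ell_\infty$ errors of its iterates decrease geometrically, with a dimension-free factor, to the order
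\[
\sqrt{\log(p)/n}+K\log(p)/n .
\]
The censoring times may depend on the covariates in an unknown and nonsmooth way, and follow-up may be bounded. The errors need a smooth hazard but no moments. No incoherence or minimum signal condition is used. We also give a bound for fixed designs under a quantitative identifiability condition, and a version that adapts to $K$. A matching lower bound holds for $K\le p^{1/2-\eta}$. It shows that an arbitrarily small fixed rate of covariate-dependent censoring forces the term $K\log(p)/n$, even when the covariates and errors are known to be standard normal. In the same Gaussian model this term disappears if censoring is independent of the covariates.
\end{abstract}

\section{Introduction}

The accelerated failure time (AFT) model describes the effect of covariates on a survival time directly on the time scale. For a subject with failure time $T_i$ and covariates $\bx_i\in\mathbb R^p$, it postulates
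\[
\ln(T_i)=\bx_i^T\bbeta^*+\epsilon_i ,
\]
where the law of $\epsilon_i$ is unknown. With a censoring time $C_i$, the record of the subject consists of $\bx_i$, $Y_i=\ln\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Classical estimators of $\bbeta^*$ use imputation \citep{BJ}, ranks \citep{Tsiatis,FR}, or least squares with Kaplan--Meier weights \citep{Stute}.

Our concern is the case where $p$ may be much larger than the sample size and $\bbeta^*$ has at most $K$ nonzero entries. \citet{HMX} and \citet{HM} added penalties to the weighted least squares criterion, and \citet{CHT} and \citet{SM} added them to the rank criterion. \citet{Chai} studied inference for a few prespecified coefficients. \citet{Okuno} obtained root-$n$ inference for a finite-dimensional effect in a partially linear AFT model. They assume that follow-up covers the support of the failure time and that several nuisance functions can be estimated at given rates. Debiased estimators are also available for the Cox model \citep{YBS} and for left-censored regression \citep{BG}.

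Variable selection calls for error bounds in the $\ell_\infty$ norm. Without censoring, the order $\sqrt{\log(p)/n}$ is known under mutual coherence \citep{SDAR}, under restricted isometry and a minimum signal condition \citep{HTP}, and for Gaussian designs with independent entries \citep{CLTZ}. For a general design with unknown covariance, debiasing leaves an additional term $K\log(p)/n$ \citep{ZZ,JM14}, which cannot be removed \citep{CG,JM18}.

For censored data, \citet{FHJZ} proposed the AFT-SDAR algorithm, which maintains an active set of size $T\ge K$. Their main result (Theorems 1 and 2) bounds the $\ell_\infty$ error of the $k$th iterate by a geometrically decreasing term plus a multiple of $L_0^{-1}\sqrt{\log(p)/n}$, with probability $1-\{\log(p)/n\}^{1/4}$. Their curvature constant, written $L_0$ here, is at most $(2T)^{-1/2}$ by its definition. The bound is therefore of order at least $\sqrt{T\log(p)/n}$, which is the order of the $\ell_2$ error. Their contraction factor is at least $1-n/(pKT^{3/2})$. They also assume that the errors are independent of the Kaplan--Meier weights. This generally fails under censoring, because a weight is zero exactly when $\epsilon_i>\ln(C_i)-\bx_i^T\bbeta^*$.

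We propose an algorithm, AFT-SDRB, whose iterates satisfy
\begin{equation}\label{headline}
\|\bbeta^k-\bbeta^*\|_\infty\le C\Big\{\xi^kR+\sqrt{\frac{\log p}{n}}+\frac{K\log p}{n}\Big\}
\end{equation}
with probability $1-2/p$, for well-conditioned sub-Gaussian designs with $CK\log p\le n\le p$. Here $R$ is an upper bound on $\|\bbeta^*\|_2$, and $\xi<1$ does not depend on $n$, $p$ or $K$. The statistical error is smaller than that of \citet{FHJZ} by a factor of order $\min\{K,n/(K\log p)\}^{1/2}$. We do not need their conditions on the weights, the error tails or the minimum signal. Instead we assume that the errors are independent of the covariates and censoring times and have a smooth hazard, so the two sets of hypotheses are not nested. We also prove that the statistical error in \eqref{headline} is optimal, and that censoring alone can produce its last term. To our knowledge, the minimax $\ell_\infty$ rate in this model was not previously known.

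Section \ref{sec:model} introduces the rank score and the risk-set correction, and Section \ref{sec:alg} assembles the algorithm. Section \ref{sec:theory} contains the error bounds, support recovery and the lower bound. Section \ref{sec:adapt} treats unknown sparsity, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{AFT regression with ranks and risk sets}\label{sec:model}

We write the sample size as $2n$ and divide the subjects into $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$. The errors are i.i.d.\ and independent of $\{(\bx_i,C_i)\}_{i\le 2n}$. They have density $f$, hazard $h$ and cumulative hazard $\Lambda$, and they need not be centered. We allow $C_i\in[0,\infty]$. For $\bb\in\mathbb R^p$, let $e_i(\bb)=Y_i-\bx_i^T\bb$.

On $I_1$ we use the Gehan score \citep{Tsiatis,FR},
\[
\bg(\bb)=\frac1{n^2}\sum_{i,l\in I_1}\delta_i(\bx_i-\bx_l)1\{e_i(\bb)\le e_l(\bb)\}.
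\]
It will give a pilot estimate with small $\ell_2$ error. The usual way to pass to the $\ell_\infty$ norm is to invert the Jacobian of the expected score. Here that Jacobian is a mixture of the covariance matrices of all risk sets, with weights that involve the unknown function $h'$. We avoid estimating it by treating each risk set separately.

Let $\bi_j$ be the $j$th coordinate vector and let $\tau>0$ be a small constant. For $S\subseteq I_2$ and $j\le p$, let $(z_i^j(S))_{i\in S}$ solve the linear program
\begin{equation}\label{LP}
\min_z\ \Big\|\frac1n\sum_{i\in S}z_i\bx_i-\bi_j\Big\|_\infty
\quad\text{subject to}\quad \sum_{i\in S}z_i=0,\qquad \max_{i\in S}|z_i|\le\frac1\tau .
\end{equation}
Ties are resolved by a fixed rule that uses only $S$, $j$ and the covariates. We put $z_i^j(S)=0$ for $i\notin S$. Programs of this type are due to \citet{JM14}; see also \citet{AIW}.

Given a pilot $\bb$, write $e_i=e_i(\bb)$ and $\cR(t)=\{i\in I_2:e_i\ge t\}$. Define
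\[
V_j(t)=\frac1n\sum_{i\in I_2}\delta_i1\{e_i\le t\}\,z_i^j(\cR(e_i)),\qquad
\widehat\Lambda(t)=\sum_{i\in I_2}\frac{\delta_i1\{e_i\le t\}}{|\cR(e_i)|}.
\]
Let $\hat t$ be the smallest $t$ with $\widehat\Lambda(t)-\widehat\Lambda(t-1)\ge\tau$. The correction $\bD(\bb)\in\mathbb R^p$ has entries
\begin{equation}\label{corr}
D_j(\bb)=\Pi\left(\frac{\int_{\hat t-1}^{\hat t}V_j(t)\,dt}{\widehat\Lambda(\hat t)-\widehat\Lambda(\hat t-1)}\right),
\end{equation}
where $\Pi$ is the projection onto $[-1,1]$. If $\hat t$ does not exist, set $\bD(\bb)=0$.

The motivation is as follows. With $\Delta=\bb-\bbeta^*$, the $i$th residual has hazard $h(t+\bx_i^T\Delta)\approx h(t)+h'(t)\bx_i^T\Delta$, an expansion used by \citet{Tsiatis}. The right side is an additive hazards model, and $V_j$ is a high-dimensional version of the estimator of \citet{Aalen} for that model. The weights in \eqref{LP} cancel $h(t)$ exactly and nearly isolate $h'(t)\Delta_j$. Hence $V_j(t)\approx h(t)\Delta_j$. A second integration replaces $h$ by an increment of $\Lambda$, which $\widehat\Lambda$ estimates without smoothing. Lemma \ref{lem:corr} makes this precise.

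\section{AFT-SDRB Algorithm}\label{sec:alg}

Let $\|\bv\|_0$ be the number of nonzero entries of $\bv$, and call $\bv$ $s$-sparse if $\|\bv\|_0\le s$. Let $\bv_J$ agree with $\bv$ on $J$ and vanish elsewhere. The map $H_T$ keeps $\min(T,p)$ entries of largest absolute value and sets the others to zero. We write $A^*=\supp(\bbeta^*)$ and assume $|A^*|\le K$ with $K\ge1$. For a level $\alpha\in(0,1/2]$, put
\[
\lambda=\sqrt{\frac{\log(np/\alpha)}{n}} .
\]

\begin{algorithm}[!ht]
\caption{AFT-SDRB}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $T$, $\tau$, $\alpha$ and $R\ge\|\bbeta^*\|_2$.
\STATE Set $\bb^0=0$, $\xi=1-\tau^2$ and $k^*=\min\{k\ge0:\xi^kR\le\lambda\}$.
\FOR{$k=0,\dots,k^*-1$}
\STATE $\bb^{k+1}=H_T\big(\bb^k-\tau(1+\xi^kR)\,\bg(\bb^k)\big)$.
\ENDFOR
\STATE The solution sequence is $\bbeta^k=\bb^k-\bD(\bb^k)$, $0\le k\le k^*$.
\STATE Output: $\widehat\bbeta=H_T(\bbeta^{k^*})$.
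\end{algorithmic}
\end{algorithm}

A crude value of $R$ suffices, since $k^*\le1+\tau^{-2}\log\max(1,R/\lambda)$. The output needs only the last correction, which takes at most $np$ linear programs. Line 4 is iterative hard thresholding \citep{BD} with an enlarged support \citep{JTK}. Decreasing steps were used for sparse regression with nonsmooth losses by \citet{Shen}; see also \citet{CFTZ}.

\begin{remark}\label{rem:stall}
Some change to AFT-SDAR is needed, because its bound cannot be continued past the iteration at which it stops. Let $o_1,\dots,o_4$ be orthonormal, and let the normalized design have columns $\sqrt n$ times
\[
o_1,\qquad o_2,\qquad (2o_1+2o_2+o_3)/3,\qquad (2o_1+2o_2+o_4)/3 .
\]
Take coefficients $(1,1,0,0)$ and $T=K=2$, with no noise or censoring. The design has full rank. Starting from zero, the dual vector is $(1,1,4/3,4/3)$, so AFT-SDAR selects $\{3,4\}$. The next primal and dual vectors are $(0,0,12/17,12/17)$ and $(1/17,1/17,0,0)$. For every step size in $(0,1]$ the active set is unchanged. The error thus stays equal to $1$, whereas the bound in Theorem 1 of \citet{FHJZ} tends to $0$.
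\end{remark}

\section{Theoretical Properties}\label{sec:theory}

Unless a random design is specified, we condition on $\{(\bx_i,C_i)\}_{i\le2n}$. The covariates and censoring times are then arbitrary fixed values. Let $M,U\ge1$, $q,L\in(0,1]$ and $t_0\in\mathbb R$, and let $m\ge1$ be an integer. We use the following conditions.
\begin{enumerate}[(C1)]
\item $f\le M$, $P(t_0-1<\epsilon_1\le t_0)\ge q$ and $P(\epsilon_1>t_0+1)\ge q$.
\item For $I\in\{I_1,I_2\}$ and all $2m$-sparse $\bv$, $\ n^{-1}\sum_{i\in I}(\bx_i^T\bv)^2\le U\|\bv\|_2^2$.
\item Let $F=\{i:\ln(C_i)-\bx_i^T\bbeta^*\ge t_0+1\}$. For $I\in\{I_1,I_2\}$, all $v_0\in\mathbb R$ and all $m$-sparse $\bv$,
\[
\frac1n\sum_{i\in I\cap F}|v_0+\bx_i^T\bv|\ge L\,(v_0^2+\|\bv\|_2^2)^{1/2}.
\]
\item On $(-\infty,t_0+1]$, $h$ is absolutely continuous, and $h$ and $h'$ each have total variation at most $M$.
\end{enumerate}

\begin{remark}
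Conditions (C1) and (C4) hold for normal, logistic, extreme value, Laplace and Cauchy errors, for every $t_0$ and suitable $q$ and $M$. The algorithm does not use $t_0$. Condition (C3) is the only restriction on the censoring times. It holds for some $L>0$ exactly when the constant column and any $m$ or fewer covariate columns are linearly independent on each $I\cap F$. For $m=2T$, this is the identifiability condition of \citet{FHJZ}, with an intercept, imposed on the subjects whose follow-up is not too short.
\end{remark}

We choose the tuning constant so that
\begin{equation}\label{step}
0<\tau\le\frac{q^2L^4}{64M^2U^2}.
\end{equation}
Then $M$, $U$, $1/q$ and $1/L$ are all at most $1/\tau$. Below, $C$ and $c$ denote positive constants that depend only on $\tau$, unless stated otherwise. The value of $C$ may change between occurrences, and $c$ is sufficiently small. The support size satisfies
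\begin{equation}\label{size}
K/\tau^4\le T\le m/2,\qquad T\lambda^2\le c .
\end{equation}
We begin with the pilot sequence, for which (C4) is not needed.

\begin{theorem}\label{th:l2}
Assume (C1)--(C3), \eqref{step} and \eqref{size}. There is a constant $C_*=C_*(\tau)$ such that, with probability at least $1-\alpha/(4n)$,
\[
\|\bb^k-\bbeta^*\|_2\le\xi^kR+C_*\sqrt T\lambda\qquad\text{for all }0\le k\le k^*.
\]
\end{theorem}

The next lemma is the main tool. It shows that the error of the pilot affects the corrected vector only through product terms.

\begin{lemma}\label{lem:corr}
Assume (C1)--(C4), \eqref{step} and $\lambda^2\le c$. Let $\bb$ be nonrandom and suppose that $\Delta=\bb-\bbeta^*$ is $2m$-sparse. Put
\[
\Psi(\Delta)=(m^{-1/2}+\lambda)\|\Delta\|_1+\min(\|\Delta\|_2,\|\Delta\|_2^2)+\lambda^2 .
\]
\begin{enumerate}[(i)]
\item With probability at least $1-\alpha/(4n)$, $\ \|\bb-\bD(\bb)-\bbeta^*\|_\infty\le C\{\lambda+\Psi(\Delta)\}$.
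\item For each $j$ and $0<y\le2n$, with probability at least $1-\alpha/(4n)-2e^{-y}$,
\[
|b_j-D_j(\bb)-\beta_j^*|\le\tau^{-2}\sqrt{8y/n}+C\Psi(\Delta).
\]
\end{enumerate}
\end{lemma}

Together these give our main theorem.

\begin{theorem}\label{th:main}
Assume (C1)--(C4), \eqref{step} and \eqref{size}, and let $\omega=T\lambda/\sqrt m+T\lambda^2$. With probability at least $1-\alpha$,
\begin{equation}\label{main}
\|\bbeta^k-\bbeta^*\|_\infty\le C\,(\xi^kR+\lambda+\omega)\qquad\text{for all }0\le k\le k^*.
\end{equation}
Moreover, for each $j$ and $0<y\le2n$, with probability at least $1-\alpha-2e^{-y}$,
\begin{equation}\label{single}
|\beta^{k^*}_j-\beta_j^*|\le\tau^{-2}\sqrt{8y/n}+C\omega .
\end{equation}
\end{theorem}

At the smallest admissible value $m=2T$, the statistical error in \eqref{main} is of order $\sqrt T\lambda$, the order in \citet{FHJZ}. It decreases as $m$ grows, although the algorithm does not know $m$. For random designs, $m$ can be taken of order $\lambda^{-2}$.

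\begin{corollary}\label{cor}
Assume (C1) and (C4). Let $(\bx_i,C_i)$ be i.i.d.\ with $\E\exp\{(\bx_1^T\bv)^2/B^2\}\le2$ for all unit vectors $\bv$. Suppose that, for some $\nu>0$ and all $v_0$ and $\bv$,
\[
\E\big[(v_0+\bx_1^T\bv)^2\,1\{\ln(C_1)-\bx_1^T\bbeta^*\ge t_0+1\}\big]\ge\nu\,(v_0^2+\|\bv\|_2^2).
\]
There is $\tau_0=\tau_0(M,q,B,\nu)>0$ with the following property. If $\tau\le\tau_0$, $T=\lceil K/\tau^4\rceil$ and $K\lambda^2\le c$, then with probability at least $1-2\alpha$,
\[
\|\bbeta^k-\bbeta^*\|_\infty\le C\,(\xi^kR+\lambda+K\lambda^2)\qquad\text{for all }0\le k\le k^*.
\]
Here $c$ and $C$ depend only on $\tau$, $B$ and $\nu$.
\end{corollary}

Taking $\alpha=1/p$ and $p\ge n$ gives \eqref{headline}. No sparsity or $\ell_1$ bound is imposed on any inverse covariance matrix. For these designs, \eqref{single} also gives conservative confidence intervals of length $O(n^{-1/2})$ when $K\log p=o(\sqrt n)$.

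\begin{remark}\label{rem:exh}
The enlargement $T\ge K/\tau^4$ is needed only for computation. Suppose that $K\le T\le m/2$ and $T\lambda^2\le c$, and let the pilot $\bb$ minimize $\max_{|J|\le2T}\|\bg(\bb)_J\|_2$ over all $T$-sparse vectors. Under (C1)--(C4) and \eqref{step}, $\|\bb-\bD(\bb)-\bbeta^*\|_\infty\le C(\lambda+\omega)$ with probability at least $1-\alpha$. This is proved with Theorem \ref{th:main}.
\end{remark}

We turn to support recovery. Let $\varepsilon_n=C(2\lambda+\omega)$, with $C$ as in \eqref{main}.

\begin{theorem}\label{th:supp}
Under the conditions of Theorem \ref{th:main}, with probability at least $1-\alpha$, we have $\|\widehat\bbeta-\bbeta^*\|_\infty\le2\varepsilon_n$ and
\[
\{j:|\beta_j^*|>2\varepsilon_n\}\subseteq\{j:|\widehat\beta_j|>\varepsilon_n\}\subseteq A^* .
\]
In particular, the middle set equals $A^*$ if $\min_{j\in A^*}|\beta_j^*|>2\varepsilon_n$.
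\end{theorem}

Finally, we show that the rate in Corollary \ref{cor} is optimal. For $0<\theta\le1/4$, let $\mathcal P(K,\theta)$ be the set of i.i.d.\ models with
\[
\bx_1\sim N(0,\mathrm{Id}_p),\quad \epsilon_1\sim N(0,1),\quad \|\bbeta^*\|_0\le K,\quad\|\bbeta^*\|_2\le1,\quad P(C_1<\infty)\le\theta .
\]
The censoring rate is at most $\theta$. For a unit vector $(v_0,\bv)$ we have $\E(v_0+\bx_1^T\bv)^4\le3$. By the Cauchy--Schwarz inequality, Corollary \ref{cor} therefore applies to the whole class, with $t_0=0$ and $\nu=1-\sqrt3/2$.

\begin{theorem}\label{th:lower}
Let $0<\theta\le1/4$ and $0<\eta<1/2$. There are $c'>0$ and $p_0$, depending only on $\theta$ and $\eta$, such that for $p\ge p_0$, $1\le K\le p^{1/2-\eta}$ and $K\log p\le n$,
\[
\inf_{\widetilde\bbeta}\ \sup_{P\in\mathcal P(K,\theta)}
P\left\{\|\widetilde\bbeta-\bbeta^*\|_\infty\ge c'\Big(\sqrt{\frac{\log p}{n}}+\frac{K\log p}{n}\Big)\right\}\ge\frac14 .
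\]
The infimum is over all estimators based on the $2n$ observations.
\end{theorem}

In this range, and for $p\ge n$, the order $\sqrt{\log(p)/n}$ is thus uniformly attainable if and only if $n$ is at least of order $K^2\log p$.

\begin{remark}
In $\mathcal P(K,\theta)$, the second term is caused by the dependence of $C_i$ on $\bx_i$. Suppose that they are independent. For each $j$, the variable $\ln(T_i)-x_{ij}\beta_j^*$ is then centered normal with variance in $[1,2]$, and it is independent of $(x_{ij},C_i)$. Apply Corollary \ref{cor} to each of these $p$ one-covariate models, at level $\alpha/p$. If $\lambda^2\le c$, the resulting $\ell_\infty$ error is at most $C\lambda$ with probability $1-2\alpha$, whatever the value of $K$.
\end{remark}

\section{Adaptive AFT-SDRB}\label{sec:adapt}

When $K$ is unknown, we select $T$ on $I_1$ by the method of \citet{Lepski}. Let $\mathcal T$ consist of the integers $1,2,4,\dots$ that do not exceed a given $Q$. Let $\bb(T)$ be the last pilot iterate of Algorithm \ref{alg} with support size $T$. Define $\widehat T$ as the smallest $T\in\mathcal T$ such that
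\[
\|\bb(T)-\bb(T')\|_2\le2(C_*+1)\sqrt{T'}\lambda\qquad\text{for all }T'\in\mathcal T\text{ with }T'\ge T .
\]
Set $\widehat\bbeta^{\rm ad}=\bb(\widehat T)-\bD(\bb(\widehat T))$. Since $C_*$ depends only on $\tau$, this rule uses no further knowledge of the model.

\begin{theorem}\label{th:adapt}
Assume (C1)--(C4), \eqref{step}, $2K/\tau^4\le Q\le m/2$ and $Q\lambda^2\le c$. With probability at least $1-\alpha$,
\[
\|\widehat\bbeta^{\rm ad}-\bbeta^*\|_\infty\le C\,(\lambda+K\lambda/\sqrt m+K\lambda^2).
\]
\end{theorem}

\section{Conclusion}\label{sec:conc}

We have determined the minimax $\ell_\infty$ rate in the sparse AFT model with covariate-dependent censoring, for $CK\log p\le n\le p$ and $K\le p^{1/2-\eta}$. The rate is attained by the iterates of a polynomial-time algorithm. The algorithm estimates neither the error density nor the censoring distribution, because it balances the covariates within every risk set.

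Our constants are conservative, and we have not studied the numerical performance of the method. The lower bound does not cover $K$ of order $\sqrt p$ or larger. It also uses coefficients below the detection threshold, so it does not exclude a smaller second term under a minimum signal condition. We do not know whether \eqref{headline} remains attainable without (C4).

\section*{Appendix}
\appendix

Throughout, $u_i=\ln(C_i)-\bx_i^T\bbeta^*$. Thus $\delta_i=1\{\epsilon_i\le u_i\}$ and $e_i(\bb)=\epsilon_i\wedge u_i-\bx_i^T\Delta$, where $\Delta=\bb-\bbeta^*$. Since $\lambda^2\ge(\log 2)/n$, the condition $\lambda^2\le c$ forces $n$ to be large. Put $\alpha_0=e^{-3n\lambda^2}=\{\alpha/(np)\}^3$.

Besides symmetrization and the contraction principle, we use two inequalities for a function $W$ of independent variables \citep[Theorems 6.2 and 6.10]{BLM}.
\begin{itemize}
\item If changing the $i$th variable changes $W$ by at most $d_i$, then $\E e^{t(W-\E W)}\le\exp(t^2\sum_id_i^2/8)$ and $P(W>\E W+t)\le\exp(-2t^2/\sum_id_i^2)$ for $t>0$.
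\item If the variables lie in $[0,1]$ and $W$ is convex and $d$-Lipschitz in the Euclidean norm, then $P(W>\E W+t)\le\exp\{-t^2/(2d^2)\}$ for $t>0$.
\end{itemize}

\section{Proof of Lemma \ref{lem:corr}}

In this section $\bb$ is as in Lemma \ref{lem:corr}, and the conditions of that lemma hold. Indices $i$ range over $I_2$. Write $r=\|\Delta\|_2$ and $a_i=\bx_i^T\Delta$. By (C2),
\begin{equation}\label{asq}
\sum_ia_i^2\le nUr^2 .
\end{equation}
Let $r_0=r_0(\tau)\in(0,1]$ be sufficiently small. We first show that the programs \eqref{LP} have small optimal values.

\begin{lemma}\label{lem:bal}
If $r\le r_0$, then with probability at least $1-\alpha_0$, for all $t\le t_0$ and all $j$,
\[
|\cR(t)|\ge\tau n,\qquad
\Big\|\frac1n\sum_iz_i^j(\cR(t))\,\bx_i-\bi_j\Big\|_\infty\le C(m^{-1/2}+\lambda).
\]
\end{lemma}

\begin{proof}
Write $\bar\bx_i=(1,\bx_i^T)^T$, $\bar\bv=(v_0,\bv^T)^T$ and $F'=\{i\in I_2\cap F:|a_i|\le1\}$. For $m$-sparse $\bv$, (C2) and \eqref{asq} give
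\[
\frac1n\sum_{|a_i|>1}|\bar\bx_i^T\bar\bv|\le\frac1n\sum_i|a_i|\,|\bar\bx_i^T\bar\bv|\le\sqrt2\,Ur\|\bar\bv\|_2\le\frac L2\|\bar\bv\|_2 .
\]
Hence (C3) holds with $F'$ in place of $I_2\cap F$ and $L/2$ in place of $L$.

We extend this to all $\bv$ by Maurey's sampling argument, as in \citet{LM}. For $\bv\ne0$, let $\hat\bv$ be the average of $m$ independent vectors, each equal to $\|\bv\|_1\mathrm{sign}(v_j)\bi_j$ with probability $|v_j|/\|\bv\|_1$. Then $\hat\bv$ is $m$-sparse, $\E\hat\bv=\bv$, and $\E\,n^{-1}\sum_i\{\bx_i^T(\hat\bv-\bv)\}^2\le U\|\bv\|_1^2/m$. Apply the sparse inequality to $(v_0,\hat\bv)$ and take expectations. The triangle and Jensen inequalities give
\begin{equation}\label{maurey}
\frac1n\sum_{i\in F'}|\bar\bx_i^T\bar\bv|\ge\frac L2\|\bar\bv\|_2-\sqrt{U/m}\,\|\bv\|_1\qquad\text{for all }\bar\bv\in\mathbb R^{p+1}.
\end{equation}

The variables $\chi_i=1\{\epsilon_i>t_0+1\}$ are i.i.d.\ with mean $q'\ge q$. If $i\in F'$ and $\chi_i=1$, then $i\in\cR(t_0)$. Let
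\[
W=\sup_{\|\bar\bv\|_1\le1}\frac1n\sum_{i\in F'}(q'-\chi_i)|\bar\bx_i^T\bar\bv| .
\]
With independent random signs $\sigma_i$, symmetrization and contraction give
\[
\E W\le2\,\E\Big\|\frac1n\sum_{i\in F'}\sigma_i\bar\bx_i\Big\|_\infty\le2\sqrt{2U\log(2p+2)/n}.
\]
As a function of $(\chi_i)$, $W$ is convex and $\sqrt{U/n}$-Lipschitz. So $W\le C\lambda$ with probability at least $1-\alpha_0$. On this event, \eqref{maurey} yields
\[
\frac1n\sum_{i\in\cR(t_0)}|\bar\bx_i^T\bar\bv|\ge\frac{qL}2\|\bar\bv\|_2-\sqrt{U/m}\,\|\bv\|_1-C\lambda(|v_0|+\|\bv\|_1).
\]
We have $\tau\le qL/4$, and $C\lambda\le qL/4$ for small $c$. With $\mu=\sqrt{U/m}+C\lambda$, it follows that
\begin{equation}\label{support}
\frac1n\sum_{i\in\cR(t_0)}|\bar\bx_i^T\bar\bv|+\mu\|\bv\|_1\ge\tau\|\bar\bv\|_2\qquad\text{for all }\bar\bv .
\end{equation}
Taking $\bv=0$ gives $|\cR(t_0)|\ge\tau n$.

The left side of \eqref{support} is the support function of the compact convex set
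\[
\Big\{\frac1n\sum_{i\in\cR(t_0)}z_i\bar\bx_i+(0,\by^T)^T:\ \max_i|z_i|\le1,\ \|\by\|_\infty\le\mu\Big\}.
\]
This set therefore contains the Euclidean ball of radius $\tau$, and in particular the point $\tau(0,\bi_j^T)^T$. Dividing the corresponding $z$ by $\tau$ gives a feasible point of \eqref{LP} for $S=\cR(t_0)$, with objective at most $\mu/\tau$. For $t\le t_0$ we have $\cR(t)\supseteq\cR(t_0)$, so the same point, extended by zeros, is feasible for $S=\cR(t)$.
\end{proof}

Let $N_i(t)=\delta_i1\{e_i\le t\}$. These counting processes are independent and almost surely have no common jumps. In their natural filtration the set $\cR(t)$ is left-continuous and adapted, so any fixed function of it is predictable. The compensator of $N_i$ is
\[
\Gamma_i(t)=\int_{-\infty}^t1\{i\in\cR(s)\}\,h(s+a_i)\,ds .
\]
Moreover $\Gamma_i(\infty)=\Lambda(\epsilon_i\wedge u_i)\le Z_i$, where the $Z_i=\Lambda(\epsilon_i)$ are independent standard exponential variables.

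\begin{lemma}\label{lem:mart}
Let $w_i(t)$ be predictable with $|w_i|\le1$, and let $0<\gamma\le1$ and $y>0$. With probability at least $1-2e^{-y}$,
\[
\sup_t\Big|\sum_i\int_{-\infty}^tw_i\,d(N_i-\Gamma_i)\Big|\le\gamma\sum_iZ_i+\frac y\gamma .
\]
\end{lemma}

\begin{proof}
Denote the martingale inside the absolute value by $\mathcal M(t)$. The process
\[
\exp\Big\{\sum_i\int_{-\infty}^t\gamma w_i\,dN_i-\sum_i\int_{-\infty}^t(e^{\gamma w_i}-1)\,d\Gamma_i\Big\}
\]
is the stochastic exponential of $\sum_i\int(e^{\gamma w_i}-1)\,d(N_i-\Gamma_i)$. It is thus a nonnegative supermartingale starting from $1$, and it ever exceeds $e^y$ with probability at most $e^{-y}$. Since $e^x-1-x\le x^2$ for $|x|\le1$, its logarithm is at least $\gamma\mathcal M(t)-\gamma^2\sum_iZ_i$. The same argument applies to $-w_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
If $r>r_0$, then $\|\Delta-\bD(\bb)\|_\infty\le r+1\le C\min(r,r^2)$, and both claims hold. Assume from now on that $r\le r_0$.

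\emph{Step 1: the good event.} Since $\E e^{Z_i/2}=2$, Markov's inequality and \eqref{asq} show that
\begin{equation}\label{expo}
\sum_iZ_i\le2n,\qquad\sum_{|a_i|>1}Z_i\le2nUr^2+6n\lambda^2,
\end{equation}
except with probability $(2/e)^n+\alpha_0\le2\alpha_0$. Apply Lemma \ref{lem:mart}, with $\gamma=\lambda$ and $y=3n\lambda^2$, to the $p+1$ integrands
\[
w_i(t)=\min\{1,\tau n/|\cR(t)|\}\qquad\text{and}\qquad w_i(t)=\tau z_i^j(\cR(t)),\quad j=1,\dots,p .
\]
Call the resulting martingales $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_p$. We work on the event where \eqref{expo} and the conclusion of Lemma \ref{lem:bal} hold and
\begin{equation}\label{mart}
\max_{0\le j\le p}\ \sup_t|\mathcal M_j(t)|\le5n\lambda .
\end{equation}
Its complement has probability at most $(2p+5)\alpha_0\le\alpha/(4n)$.

\emph{Step 2: linearization of the hazard.} Let
\[
\rho_i=\int_{-\infty}^{t_0}1\{i\in\cR(s)\}\,|h(s+a_i)-h(s)-a_ih'(s)|\,ds .
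\]
By (C4), $\int_{-\infty}^{t_0}|h'(s+a)-h'(s)|\,ds\le M|a|$ for $|a|\le1$. Integrating in $a$ gives $\rho_i\le Ma_i^2/2$ when $|a_i|\le1$. When $|a_i|>1$, we bound the three terms separately:
\[
\rho_i\le Z_i+\Lambda(t_0)+M|a_i|\le Z_i+\{\log(1/q)+M\}a_i^2 .
\]
By \eqref{asq} and \eqref{expo},
\begin{equation}\label{rho}
\frac1n\sum_i\rho_i\le C(r^2+\lambda^2).
\end{equation}

\emph{Step 3: the numerator.} We have
\[
V_j(t)=\frac{\mathcal M_j(t)}{\tau n}+\int_{-\infty}^t\frac1n\sum_iz_i^j(\cR(s))\,h(s+a_i)\,ds .
\]
Let $t\le t_0$. Replacing $h(s+a_i)$ by $h(s)+a_ih'(s)$ changes the integral by at most $(\tau n)^{-1}\sum_i\rho_i$. The term with $h(s)$ vanishes, because the weights sum to zero. By Lemma \ref{lem:bal},
\[
\Big|\frac1n\sum_iz_i^j(\cR(s))\,a_i-\Delta_j\Big|\le C(m^{-1/2}+\lambda)\|\Delta\|_1\qquad(s\le t_0).
\]
On $(-\infty,t_0]$ the function $h$ is integrable and of bounded variation, so it tends to zero at $-\infty$. Thus $\int_{-\infty}^th'=h(t)$, while $\int_{-\infty}^t|h'|\le M$. With \eqref{rho}, we obtain
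\begin{equation}\label{num}
\sup_{t\le t_0}|V_j(t)-h(t)\Delta_j|\le\frac{\sup_t|\mathcal M_j(t)|}{\tau n}+C\Psi(\Delta).
\end{equation}

\emph{Step 4: the denominator.} For $t\le t_0$ we have $|\cR(t)|\ge\tau n$, so
\[
\widehat\Lambda(t)-\Lambda(t)=\frac{\mathcal M_0(t)}{\tau n}+\int_{-\infty}^t\frac1{|\cR(s)|}\sum_{i\in\cR(s)}\{h(s+a_i)-h(s)\}\,ds .
\]
The integral is at most $(\tau n)^{-1}\sum_i(\rho_i+M|a_i|)$ in absolute value. By \eqref{asq}, \eqref{mart} and \eqref{rho},
\begin{equation}\label{den}
\sup_{t\le t_0}|\widehat\Lambda(t)-\Lambda(t)|\le C(r+\lambda).
\end{equation}
Since $h\ge f$, (C1) gives $\Lambda(t_0)-\Lambda(t_0-1)\ge q$. For small $r_0$ and $c$, it follows that $\widehat\Lambda(t_0)-\widehat\Lambda(t_0-1)\ge q/2\ge\tau$. Hence $\hat t$ exists and $\hat t\le t_0$.

\emph{Step 5: the ratio.} Let $\hat d=\widehat\Lambda(\hat t)-\widehat\Lambda(\hat t-1)\ge\tau$. The bounds \eqref{num} and \eqref{den} are uniform in $t\le t_0$, so they apply on the random interval $[\hat t-1,\hat t]$. They give
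\[
\Big|\int_{\hat t-1}^{\hat t}V_j(t)\,dt-\hat d\,\Delta_j\Big|\le\frac{\sup_t|\mathcal M_j(t)|}{\tau n}+C\Psi(\Delta)+C(r+\lambda)r .
\]
The last term is at most $C\Psi(\Delta)$. As $|\Delta_j|\le1$, the projection in \eqref{corr} does not increase the error. Therefore
\[
|D_j(\bb)-\Delta_j|\le\frac{\sup_t|\mathcal M_j(t)|}{\tau^2n}+C\Psi(\Delta).
\]
Part (i) follows from \eqref{mart}. For part (ii), apply Lemma \ref{lem:mart} once more with $\gamma=\sqrt{y/(2n)}$. Together with \eqref{expo}, it gives $\sup_t|\mathcal M_j(t)|\le\sqrt{8ny}$ outside a further event of probability at most $2e^{-y}$.
\end{proof}

\section{Proof of Theorem \ref{th:l2}}

In this section (C1)--(C3) hold, $K\le T\le m/2$, and indices $i,l$ range over $I_1$. Put $\bar\bg(\bb)=\E\bg(\bb)$, $\kappa=q^2L^4/4$ and $G=4MU$. Then \eqref{step} reads $\tau\le\kappa/G^2$, and it implies $\tau\le\kappa/16$.

\begin{lemma}\label{lem:pop}
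Let $\bb$ be $T$-sparse, $\Delta=\bb-\bbeta^*$ and $s=\|\Delta\|_2$. Then
\[
\bar\bg(\bb)^T\Delta\ge\frac{\kappa s^2}{1+s},\qquad\max_{|J|\le3T}\|\bar\bg(\bb)_J\|_2\le\frac{Gs}{1+s}.
\]
\end{lemma}

\begin{proof}
Let $a_{il}=(\bx_i-\bx_l)^T\Delta$. Then $\bar\bg(\bb)=n^{-2}\sum_{i<l}(\bx_i-\bx_l)\phi_{il}(a_{il})$, where
\[
\phi_{il}(a)=P(\epsilon_i\le u_i,\ \epsilon_i\le(\epsilon_l\wedge u_l)+a)-P(\epsilon_l\le u_l,\ \epsilon_l\le(\epsilon_i\wedge u_i)-a).
\]
This function is nondecreasing and $2M$-Lipschitz, $|\phi_{il}|\le1$, and $\phi_{il}(-a)=-\phi_{li}(a)$. Since $\epsilon_i$ and $\epsilon_l$ are exchangeable, $\phi_{il}(0)=0$. In particular $a\phi_{il}(a)\ge0$.

Let $i,l\in F$ be distinct and let $a>0$. Divide $(t_0-1,t_0]$ into $\lceil1/a\rceil$ equal intervals. By the Cauchy--Schwarz inequality, $\epsilon_i$ and $\epsilon_l$ fall in a common interval with probability at least $q^2/\lceil1/a\rceil$. Hence
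\[
\phi_{il}(a)\ge P\big(\epsilon_i,\epsilon_l\in(t_0-1,t_0],\ 0<\epsilon_i-\epsilon_l\le a\big)\ge\frac{q^2a}{2(1+a)} .
\]
The function $\psi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. Jensen's inequality gives
\[
\bar\bg(\bb)^T\Delta\ge\frac{q^2}{4n^2}\sum_{i,l\in F}\psi(|a_{il}|)\ge\frac{q^2}4\,\psi\Big(\frac1{n^2}\sum_{i,l\in F}|a_{il}|\Big).
\]
Condition (C3) with $\bv=0$ gives $|I_1\cap F|\ge Ln$. With $\bv=\Delta$ and $v_0=-\bx_l^T\Delta$, it gives $n^{-1}\sum_{i\in F}|a_{il}|\ge Ls$. The argument of $\psi$ is thus at least $L^2s$, and $\psi(L^2s)\ge L^4\psi(s)$. This proves the first claim.

For real numbers $y_i$, we have $n^{-2}\sum_{i<l}(y_i-y_l)^2\le n^{-1}\sum_iy_i^2$. So for a $3T$-sparse unit vector $\bv$, the Cauchy--Schwarz inequality and (C2) give
\[
|\bv^T\bar\bg(\bb)|\le\sqrt U\min(1,2M\sqrt U s)\le2MU\min(1,s)\le\frac{Gs}{1+s}.\qedhere
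\]
\end{proof}

\begin{lemma}\label{lem:dev}
With probability at least $1-\alpha/(4n)$,
\[
\sup_{\|\bb\|_0\le T}\ \max_{|J|\le3T}\|\{\bg(\bb)-\bar\bg(\bb)\}_J\|_2\le\zeta:=C\sqrt T\lambda .
\]
\end{lemma}

\begin{proof}
Fix a $3T$-sparse unit vector $\bv$ and let $W_{\bv}=\sup_{\|\bb\|_0\le T}\bv^T\{\bg(\bb)-\bar\bg(\bb)\}$. For every $\bb$, changing $\epsilon_i$ changes $\bv^T\bg(\bb)$ by at most $d_i=2n^{-2}\sum_l|(\bx_i-\bx_l)^T\bv|$. By (C2), $\sum_id_i^2\le8U/n$. Hence
\begin{equation}\label{mcd}
P(W_{\bv}>\E W_{\bv}+t)\le e^{-nt^2/(4U)} .
\end{equation}

Let $\bg'$ be the score computed from an independent copy $(\epsilon_i')$ of the errors. Then $\E W_{\bv}\le\E\sup_{\bb}\bv^T\{\bg(\bb)-\bg'(\bb)\}$. Exchange $\epsilon_i$ and $\epsilon_i'$ according to independent fair coins, which preserves the joint law. Now condition on the two original samples. For each $\bb$, the difference $\bv^T\{\bg(\bb)-\bg'(\bb)\}$ is a function of the coins. It has mean zero, because reversing all coins changes its sign. Coin $i$ changes it by at most $2d_i$, so it is sub-Gaussian with variance proxy $8U/n$.

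This function of the coins depends on $\bb$ only through the ordering, with ties, of the $2n$ residuals of the two samples. On a fixed support, that ordering is determined by the signs of at most $N=n(2n-1)$ affine functions of at most $T$ variables. These have at most $\sum_{i\le T}2^i\binom Ni\le(2N+1)^T\le(4n^2)^T$ sign patterns. The supremum is therefore over at most $(4n^2p)^T$ functions, and
\[
\E W_{\bv}\le4\sqrt{UT\log(4n^2p)/n}.
\]

Take a $1/2$-net of the unit sphere on each support of size $\min(3T,p)$, with at most $(5p)^{3T}$ points in total. The quantity in the lemma is at most twice the largest $W_{\bv}$ over these points. Apply \eqref{mcd} with $t^2=4U\{3T\log(5p)+\log(4n/\alpha)\}/n$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:l2}]
Work on the event of Lemma \ref{lem:dev}, with $c$ small enough that $\zeta\le\kappa/32$. We prove by induction that
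\[
\|\bb^k-\bbeta^*\|_2\le R_k:=\xi^kR+16\zeta/\kappa .
\]
This holds for $k=0$. Assume it for $k$, and write $\Delta=\bb^k-\bbeta^*$ and $s=\|\Delta\|_2\le R_k$. The step size in Algorithm \ref{alg} equals $\tau'(1+R_k)$ for some $\tau'\in[\tau/2,\tau]$. Let $\by=\bb^k-\tau'(1+R_k)\bg(\bb^k)$, let $A$ be the set of indices kept by $H_T(\by)$, and let $J=A\cup A^*\cup\supp(\bb^k)$. Then $|J|\le3T$.

Since $s\le(1+R_k)s/(1+s)\le R_k$, Lemma \ref{lem:pop} gives
\[
\|\Delta-\tau'(1+R_k)\bar\bg(\bb^k)_J\|_2^2\le(1-2\tau'\kappa)s^2+\tau'^2G^2R_k^2\le(1-\tau'\kappa)R_k^2 .
\]
By Lemma \ref{lem:dev},
\begin{equation}\label{grad}
\|(\by-\bbeta^*)_J\|_2\le(1-\tau\kappa/4)R_k+\tau(1+R_k)\zeta .
\end{equation}

If $A^*\setminus A$ is nonempty, then $|A|=T$ and $|A^*\setminus A|/|A\setminus A^*|\le K/T$. Each entry of $\by$ on $A^*\setminus A$ is at most each entry on $A\setminus A^*$ in absolute value. In all cases, therefore,
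\[
\|\by_{A^*\setminus A}\|_2\le\sqrt{K/T}\,\|\by_{A\setminus A^*}\|_2\le\tau^2\|(\by-\bbeta^*)_J\|_2 .
\]
Now $\bb^{k+1}-\bbeta^*=(\by-\bbeta^*)_{A\cup A^*}-\by_{A^*\setminus A}$. Using \eqref{grad}, $\tau^2\le\tau\kappa/16$ and $\zeta\le\kappa/32$, we get
\[
\|\bb^{k+1}-\bbeta^*\|_2\le(1+\tau\kappa/16)\|(\by-\bbeta^*)_J\|_2\le(1-\tau\kappa/8)R_k+2\tau\zeta\le R_{k+1}.
\]
The last step uses $\xi\ge1-\tau\kappa/8$. Finally, $16\zeta/\kappa\le\zeta/\tau=C_*\sqrt T\lambda$, which defines $C_*$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\begin{proof}
Condition on the errors in $I_1$, and suppose that the event of Theorem \ref{th:l2} occurs. The vectors $\bb^k$ are then fixed, and the law of the errors in $I_2$ is unchanged. The vector $\Delta^k=\bb^k-\bbeta^*$ is $2T$-sparse, and $r=\|\Delta^k\|_2\le\xi^kR+C_*\sqrt T\lambda$. By \eqref{size}, $(m^{-1/2}+\lambda)\sqrt{2T}\le2$, so
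\[
(m^{-1/2}+\lambda)\|\Delta^k\|_1\le2\xi^kR+C\omega .
\]
If $\xi^kR\ge\sqrt T\lambda$, then $r\le C\xi^kR$. Otherwise $r^2\le CT\lambda^2$. In both cases,
\begin{equation}\label{psi}
\Psi(\Delta^k)\le C(\xi^kR+\omega).
\end{equation}

When $\xi^kR\ge1$, the bound \eqref{main} follows from $\|\bbeta^k-\bbeta^*\|_\infty\le r+1$. The number of other indices $k\le k^*$ is at most $2+\tau^{-2}\log(1/\lambda)$, which is at most $n$ for small $c$. Apply Lemma \ref{lem:corr}(i) and \eqref{psi} to each of them. The total failure probability is at most $\alpha/(4n)+\alpha/4\le\alpha$, which proves \eqref{main}.

At $k=k^*$ we have $r\le(C_*+1)\sqrt T\lambda$, and hence $\Psi(\Delta^{k^*})\le C\omega$. Lemma \ref{lem:corr}(ii) gives \eqref{single}.

It remains to prove Remark \ref{rem:exh}. The minimizer $\bb$ exists because $\bg$ takes finitely many values. Since $\bar\bg(\bbeta^*)=0$, the minimum is at most $\zeta$ on the event of Lemma \ref{lem:dev}. With $s=\|\bb-\bbeta^*\|_2$, Lemmas \ref{lem:pop} and \ref{lem:dev} give $\kappa s^2/(1+s)\le2\zeta s$. As $\zeta\le\kappa/32$, this implies $s\le4\zeta/\kappa$. Thus $\Psi(\bb-\bbeta^*)\le C\omega$, and Lemma \ref{lem:corr}(i) applies.
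\end{proof}

\section{Proof of Corollary \ref{cor}}

\begin{proof}
We verify (C2) and (C3) with $m=\lfloor c_0/\lambda^2\rfloor$. The constants $c_0,c_1,c_2$ below depend only on $B$ and $\nu$.

For a fixed unit vector $\bv$, Markov's inequality gives $P\{n^{-1}\sum_{i\in I}(\bx_i^T\bv)^2>2B^2\}\le2^ne^{-2n}\le e^{-n}$. By taking $1/2$-nets, (C2) holds with $U=\max(1,8B^2)$, except with probability $2(5p)^{2m}e^{-n}$.

For a fixed unit vector $(v_0,\bv)$, let $X_i=|v_0+\bx_i^T\bv|1\{i\in F\}$. Then $\E X_i^2\ge\nu$, and $\E X_i^4$ is bounded in terms of $B$. H\"older's inequality gives $\E X_i\ge(\E X_i^2)^{3/2}(\E X_i^4)^{-1/2}\ge3L$ for some $L=L(B,\nu)\in(0,1]$. The $X_i$ are sub-Gaussian, so $P(n^{-1}\sum_{i\in I}X_i<2L)\le e^{-c_1n}$. Under (C2), this average is $\sqrt{2U}$-Lipschitz in $(v_0,\bv)$ on each support of size at most $m$. Nets of mesh $L/\sqrt{2U}$ therefore give (C3), except with additional probability $2p^m(3\sqrt{2U}/L)^{m+1}e^{-c_1n}$.

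For small $c_0$ and $c$, these probabilities add up to at most $e^{-c_2n}\le\alpha$. Let $\tau_0$ be the right side of \eqref{step}. For small $c$, the condition $K\lambda^2\le c$ implies \eqref{size}, and $\omega\le CK\lambda^2$. Now apply Theorem \ref{th:main} conditionally on the covariates and censoring times.
\end{proof}

\section{Proof of Theorem \ref{th:supp}}

\begin{proof}
On the event \eqref{main}, $\|\bbeta^{k^*}-\bbeta^*\|_\infty\le\varepsilon_n$. Hence the set $S=\{j:|\beta_j^{k^*}|>\varepsilon_n\}$ is contained in $A^*$ and contains every $j$ with $|\beta_j^*|>2\varepsilon_n$. Since $|S|\le K\le T$, the map $H_T$ keeps all of $S$, so $S=\{j:|\widehat\beta_j|>\varepsilon_n\}$. A coordinate that is kept has error at most $\varepsilon_n$. A discarded coordinate lies outside $S$, so its error is $|\beta_j^*|\le2\varepsilon_n$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

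\begin{proof}
It suffices to prove the bound for each of the two terms separately.

For the first term, take no censoring and $\bbeta^*=\{\log(p)/(8n)\}^{1/2}\bi_j$, $j=1,\dots,p$. The Kullback--Leibler divergence between any two of these sample laws is $(\log p)/4$. By Fano's inequality, for $p\ge16$ every estimator has error at least $\{\log(p)/(32n)\}^{1/2}$ with probability at least $1/2$ under one of them. This also settles $K=1$, because $\log p\le n$.

For the second term, let $K\ge2$. We use sparse mixtures, as \citet{CG} and \citet{JM18} do for an unknown design covariance. Here the design is known, and the censoring creates a hidden correlation among the uncensored subjects.

\emph{Step 1: construction.} Let $s=K-1$, $\vartheta=\theta/2$ and $\gamma^2=as\log(p)/n$, where $a\le1/16$ is chosen below. Then $\gamma^2\le1/16$. Let $\mathcal V$ be the set of vectors with first entry zero, $s$ entries equal to $s^{-1/2}$, and all other entries zero. We describe one observation and drop its index. For $\bv\in\mathcal V$, put $w=\bx^T\bv$ and $\bu=\sqrt{1-\gamma^2}\,\bi_1+\gamma\bv$. Given $\bx$, let the censoring time be $\infty$ with probability $\pi(\bx^T\bu)$ and $0$ otherwise, where
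\[
\pi(t)=(1-\vartheta)\exp\Big\{-\frac{\vartheta t^2}{2(1-\vartheta)}\Big\}.
\]
Then $P(\delta=1)=(1-\vartheta)^{3/2}\ge1-\theta$, and $\bx\sim N(0,\mathrm{Id}_p-\vartheta\bu\bu^T)$ given $\delta=1$. Under this conditional law, the variance of $x_1$ and the regression coefficient of $w$ on $x_1$ are
\[
\sigma_1^2=1-\vartheta(1-\gamma^2),\qquad\rho=-\vartheta\gamma\sqrt{1-\gamma^2}/\sigma_1^2 .
\]
Note that $\vartheta\gamma/2\le|\rho|\le\gamma$. Let $P_{\bv}^\pm$ be the law of $(\delta,\bx,Y)$ when
\[
\bbeta^*=\pm\gamma(\bv-\rho\bi_1).
\]
These models belong to $\mathcal P(K,\theta)$. Their first coefficients are $\mp\gamma\rho$, and $|\gamma\rho|\ge\vartheta\gamma^2/2$.

\emph{Step 2: a common reference law.} Given $\delta=1$, the variable $w-\rho x_1$ is centered normal and independent of $x_1$. Its variance is $\sigma^2=1-\vartheta\gamma^2-\rho^2\sigma_1^2\in[1-2\gamma^2,1]$. Hence $Y=\pm\gamma(w-\rho x_1)+\epsilon$ is $N(0,1+\gamma^2\sigma^2)$ and independent of $x_1$. Given $\delta=0$, we have $Y=-\infty$. The law of $(\delta,x_1)$ does not depend on $\bv$. It follows that the law of $O=(\delta,x_1,Y)$ depends neither on $\bv$ nor on the sign.

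Let $P_0$ be the law under which $O$ has this distribution and $(x_2,\dots,x_p)$ is standard normal and independent of $O$. Under $P_{\bv}^\pm$, the component of $(x_2,\dots,x_p)$ orthogonal to $\bv$ is standard normal and independent of $(w,O)$. For a fixed sign, therefore,
\[
\ell_{\bv}:=\frac{dP_{\bv}^\pm}{dP_0}=\frac{p_\pm(w\mid O)}{\varphi(w)} .
\]
Here $\varphi$ is the standard normal density, and the conditional density $p_\pm$ of $w$ given $O$ does not depend on $\bv$.

\emph{Step 3: one observation.} Given $O$ with $\delta=1$, the variable $w$ is $N(\mu,\varsigma^2)$, where
\[
\mu=\rho x_1\pm\frac{\gamma\sigma^2Y}{1+\gamma^2\sigma^2},\qquad\varsigma^2=\frac{\sigma^2}{1+\gamma^2\sigma^2}\in[1-3\gamma^2,1].
\]
A Gaussian integral gives
\[
\E_0(\ell_{\bv}^2\mid O)=\{\varsigma^2(2-\varsigma^2)\}^{-1/2}\exp\{\mu^2/(2-\varsigma^2)\}\le(1-9\gamma^4)^{-1/2}e^{\mu^2}.
\]
Given $\delta=1$, $\mu$ is centered normal with variance at most $2\gamma^2$. So $\E_0(\ell_{\bv}^2\mid\delta=1)\le\{(1-9\gamma^4)(1-4\gamma^2)\}^{-1/2}$.

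When $\delta=0$, the ratio $\ell_{\bv}$ equals $1-\pi(\sqrt{1-\gamma^2}\,x_1+\gamma w)$ divided by its mean over $w\sim N(0,1)$. That mean is at least $\vartheta$, and $|\pi'|\le1$. Thus $\ell_{\bv}$ is $(\gamma/\vartheta)$-Lipschitz in $w$, and its conditional variance is at most $\gamma^2/\vartheta^2$. Combining the two cases,
\[
\E_0(\ell_{\bv}-1)^2\le B_\theta\gamma^2
\]
for a constant $B_\theta$ that depends only on $\theta$.

\emph{Step 4: the mixtures.} Given $O$, expand $\ell_{\bv}-1=\sum_{d\ge1}\psi_d(O)\mathrm{He}_d(\bx^T\bv)$ in orthonormal Hermite polynomials. The coefficients $\psi_d$ do not depend on $\bv$. Since $\bv^T\bv'\in[0,1]$ for $\bv,\bv'\in\mathcal V$,
\[
\E_0\,\ell_{\bv}\ell_{\bv'}=1+\sum_{d\ge1}(\bv^T\bv')^d\,\E_0\psi_d(O)^2\le1+B_\theta\gamma^2\,\bv^T\bv' .
\]
Let $\bar P^\pm$ be the average of $(P_{\bv}^\pm)^{\otimes2n}$ over $\mathcal V$. For independent uniform $\bv$ and $\bv'$, the overlap $N=s\,\bv^T\bv'$ is hypergeometric. Its exponential moments are at most those of the binomial law with parameters $s$ and $s/(p-1)$ \citep[Theorem 4]{Hoeffding}. Choose $a$ so that $2aB_\theta\le\eta$. Then
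\[
1+\chi^2(\bar P^\pm,P_0^{\otimes2n})\le\E e^{2nB_\theta\gamma^2N/s}\le\E p^{\eta N}\le\Big(1+\frac{sp^\eta}{p-1}\Big)^s\le\exp(2p^{-\eta}).
\]
For $p\ge p_0$, each mixture is therefore within total variation distance $1/4$ of $P_0^{\otimes2n}$. The two mixtures are then within distance $1/2$ of each other, so every test between them errs with probability at least $1/4$ under one of them. Apply this to the test based on the sign of $\widetilde\beta_1$. Under some $P_{\bv}^\pm$, with probability at least $1/4$,
\[
|\widetilde\beta_1-\beta_1^*|\ge|\gamma\rho|\ge\frac{a\theta}{8}\cdot\frac{K\log p}{n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:adapt}}

\begin{proof}
Let $T^*$ be the smallest power of two with $T^*\ge K/\tau^4$. Then $T^*\le2K/\tau^4\le Q$. Since $|\mathcal T|\le n$, Theorem \ref{th:l2} shows that with probability at least $1-\alpha/4$,
\[
\|\bb(T)-\bbeta^*\|_2\le(C_*+1)\sqrt T\lambda\qquad\text{for all }T\in\mathcal T\text{ with }T\ge T^* .
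\]
On this event $T^*$ satisfies the selection rule, so $\widehat T\le T^*$. Taking $T'=T^*$ in the rule gives $\|\bb(\widehat T)-\bbeta^*\|_2\le3(C_*+1)\sqrt{T^*}\lambda$. This difference is $2T^*$-sparse, so $\Psi(\bb(\widehat T)-\bbeta^*)\le C(K\lambda/\sqrt m+K\lambda^2)$. The vector $\bb(\widehat T)$ depends only on the subjects in $I_1$. Applying Lemma \ref{lem:corr}(i) conditionally on them proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aalen(1989)]{Aalen} Aalen, O. O. (1989). A linear regression model for the analysis of life times. \emph{Statistics in Medicine} 8, 907--925.

\bibitem[Athey et al.(2018)]{AIW} Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society, Series B} 80, 597--623.

\bibitem[Blumensath and Davies(2009)]{BD} Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Applied and Computational Harmonic Analysis} 27, 265--274.

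\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bradic and Guo(2016)]{BG} Bradic, J. and Guo, J. (2016). Robust confidence intervals in high-dimensional left-censored regression. arXiv:1609.07165.

\bibitem[Buckley and James(1979)]{BJ} Buckley, J. and James, I. (1979). Linear regression with censored data. \emph{Biometrika} 66, 429--436.

\bibitem[Cai et al.(2009)]{CHT} Cai, T., Huang, J. and Tian, L. (2009). Regularized estimation for the accelerated failure time model. \emph{Biometrics} 65, 394--404.

\bibitem[Cai and Guo(2017)]{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45, 615--646.

\bibitem[Chen et al.(2026a)]{CFTZ} Chen, X., Fu, O., Tu, J. and Zhang, Y. (2026a). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

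\bibitem[Chen et al.(2026b)]{CLTZ} Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026b). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

\bibitem[Chai et al.(2019)]{Chai} Chai, H., Zhang, Q., Huang, J. and Ma, S. (2019). Inference for low-dimensional covariates in a high-dimensional accelerated failure time model. \emph{Statistica Sinica} 29, 877--894.

\bibitem[Feng et al.(2020)]{FHJZ} Feng, X., Huang, J., Jiao, Y. and Zhang, S. (2020). $\ell_0$-regularized high-dimensional accelerated failure time model. arXiv:2002.03318.

\bibitem[Fygenson and Ritov(1994)]{FR} Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Annals of Statistics} 22, 732--746.

\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

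\bibitem[Huang et al.(2018)]{SDAR} Huang, J., Jiao, Y., Liu, Y. and Lu, X. (2018). A constructive approach to $L_0$ penalized regression. \emph{Journal of Machine Learning Research} 19(10), 1--37.

\bibitem[Huang and Ma(2010)]{HM} Huang, J. and Ma, S. (2010). Variable selection in the accelerated failure time model via the bridge method. \emph{Lifetime Data Analysis} 16, 176--195.

\bibitem[Huang et al.(2006)]{HMX} Huang, J., Ma, S. and Xie, H. (2006). Regularized estimation in the accelerated failure time model with high-dimensional covariates. \emph{Biometrics} 62, 813--820.

\bibitem[Jain et al.(2014)]{JTK} Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Advances in Neural Information Processing Systems} 27.

\bibitem[Javanmard and Montanari(2014)]{JM14} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15, 2869--2909.

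\bibitem[Javanmard and Montanari(2018)]{JM18} Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Annals of Statistics} 46, 2593--2622.

\bibitem[Lecu\'e and Mendelson(2017)]{LM} Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{Journal of the European Mathematical Society} 19, 881--904.

\bibitem[Lepski(1991)]{Lepski} Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

\bibitem[Okuno et al.(2026)]{Okuno} Okuno, T., Zheng, S., Chau, B., Li, G., Zhou, J. J. and Zhou, H. (2026). Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841.

\bibitem[Shen et al.(2023)]{Shen} Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

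\bibitem[Stute(1993)]{Stute} Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{Journal of Multivariate Analysis} 45, 89--103.

\bibitem[Suder and Molstad(2021)]{SM} Suder, P. M. and Molstad, A. J. (2021). Scalable algorithms for semiparametric accelerated failure time models in high dimensions. arXiv:2104.01707.

\bibitem[Tsiatis(1990)]{Tsiatis} Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Annals of Statistics} 18, 354--372.

\bibitem[Yu et al.(2018)]{YBS} Yu, Y., Bradic, J. and Samworth, R. J. (2018). Confidence intervals for high-dimensional Cox models. arXiv:1803.01150.

\bibitem[Zhang and Zhang(2014)]{ZZ} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B} 76, 217--242.

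\bibitem[Zhang et al.(2025)]{HTP} Zhang, Y., Li, Z., Liu, S., Wang, X. and Yin, J. (2025). Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554.

\end{thebibliography}

\end{document}
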